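\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{definition}[Theorem]{Definition}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{Convergence to equilibrium for integro-differential sweeping processes:\\ a characterization of the memory kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the integro-differential sweeping process obtained by projecting a gradient flow with memory onto a closed convex set. We determine all nonnegative integrable kernels for which bounded trajectories approach equilibrium, whatever the set and the smooth potential. They are the kernels whose resolvent of the first kind is nonnegative, nonincreasing and convex. For each of the remaining kernels, we construct a smooth potential on a square in the plane and a trajectory that stays away from all equilibria. For the kernels in the class and convex potentials, we prove weak convergence to a minimizer and a rate $O(1/t)$ for the values. As an application, the classical convergence theory of Levin and Nohel survives projection for integrable completely monotone kernels, but for no nonzero kernel with compact support.
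\end{abstract}

\section{Introduction}

Let $\H$ be a real Hilbert space. In the sweeping process of J.J. Moreau \cite{Moreau}, a point is kept inside a closed subset of $\H$ by a reaction that belongs to the normal cone. When the driving force depends on the past of the trajectory through a Volterra integral, one obtains the integro-differential sweeping process. This model appeared in the study of sticky particles \cite{BGSW}, and its well-posedness was established in \cite{CK,BHT,Vilches}. Recent work treats set-valued perturbations, Filippov estimates and nonlocal initial conditions \cite{JNV1,JNV2,JT}. This theory is set on a bounded time interval, and its Gronwall estimates deteriorate as the interval grows.

Vilches \cite[Section~6]{Vilches} proposed to enforce a state constraint in a Volterra equation by projecting the right-hand side onto the tangent cone. Since projected systems serve to model equilibria, a basic question is whether this operation preserves convergence to equilibrium. We answer it for gradient fields and nonnegative convolution kernels, that is, for
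\begin{equation}\label{P}
\left\{
\begin{aligned}
\dot x(t)&\in -N_C(x(t))-c\nabla F(x(t))-\int_0^t k(t-s)\nabla F(x(s))\,ds & \textrm{a.e. } t\geq 0,\\
x(0)&=x_0\in C,
\end{aligned}
\right.
\end{equation}
where $C$ is closed and convex, $F$ is smooth, $c\geq0$ and $k\geq 0$.

Without the constraint, \eqref{P} is the equation of Levin and Nohel \cite{Levin,LN}, whose theory is classical. Kernels of positive type give $F(x(t))\leq F(x_0)$, and kernels of strong positive type give convergence to equilibrium (see \cite{Staffans} and \cite[Chapters~16 and~17]{GLS}). The proof consists in multiplying the equation by $\nabla F(x(t))$. For \eqref{P}, this produces an extra term with no sign, because the reaction of the constraint opposes the remembered force and not the present one.

We show that the constrained problem is governed by a different condition. Put $W(t):=c+\int_0^tk(s)\,ds$. We say that the kernel has a \emph{convex resolvent} if there are $b\geq0$ and a nonnegative, nonincreasing and convex function $\ell$ such that
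\begin{equation}\label{resolvent}
bW(t)+\int_0^t\ell(t-s)W(s)\,ds=t\quad\textrm{for all } t\geq0 .
\end{equation}
Our main result (Theorem \ref{main}) states that $F(x(t))\leq F(x_0)$ holds for all $C$, $F$ and $x_0$ if and only if the kernel has a convex resolvent. For integrable $k$, the same condition is necessary and sufficient for all bounded trajectories to approach equilibrium. When it fails, oscillations persist already on a square in $\R^2$. It fails for every nonzero $k$ with compact support, however small $k$ is compared with $c$.

The closest earlier results known to us are the following. Equations of the form $\dot x+Bx+k*Ax\ni f$ were studied by Crandall, Londen and Nohel \cite{CLN} under compatibility conditions between the monotone operators $A$ and $B$. Here $\nabla F$ is neither monotone nor related to $C$. When $c=0$ and $k$ is a single exponential, \eqref{P} is one of the inertial systems with Hessian-driven damping of Attouch, Maing\'e and Redont \cite{AMR}. The cases $k=0$ and $(c,k)=(0,1)$ of our energy inequality follow from the two classical energy inequalities for the stop operator \cite{Krejci}. If convexity of $\ell$ is dropped, \eqref{resolvent} describes the completely positive kernels of Cl\'ement and Nohel \cite{CN}. Two ideas come from control theory: using monotonicity at pairs of different times, as in the multipliers of Zames and Falb \cite{ZF}, and turning a failure of passivity into an instability (see, e.g., \cite{KvS}). In our setting the destabilizing feedback must be a time-independent gradient, which requires a separate construction.

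Section \ref{sec-prelim} fixes the assumptions. In Section \ref{sec-energy}, we prove an energy inequality and its converse. Section \ref{sec-main} contains the main theorem and the construction of oscillations. Convex potentials are treated in Section \ref{sec-convex}, and Section \ref{sec-kernels} applies the criterion to the usual kernels.

\section{Mathematical Preliminaries}\label{sec-prelim}

We write $\R_+:=[0,+\infty[$ and denote by $\mathbb{B}$ the closed unit ball. The normal cone to a convex set $C$ at $x\in C$ is $N_C(x):=\{\eta\colon\langle\eta,z-x\rangle\leq0\textrm{ for all }z\in C\}$, and $T_C(x)$ is its polar cone.

\paragraph{Assumptions on the data:} The following assumptions hold throughout.
\begin{enumerate}
\item[$(\H_C)$] The set $C\subset\H$ is nonempty, closed and convex.
\item[$(\H^F)$] The function $F\colon\H\to\R$ is differentiable and $\nabla F$ is Lipschitz.
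\item[$(\H^\kappa)$] The measure $\kappa:=c\delta_0+k(t)\,dt$ is nonzero, with $c\geq0$ and $0\leq k\in L^1_{\loc}(\R_+)$.
\end{enumerate}
We set
$$
(\kappa*u)(t):=cu(t)+\int_0^tk(t-s)u(s)\,ds,\qquad W(t):=\kappa([0,t]),\qquad m:=\kappa(\R_+)\in\,]0,+\infty].
$$
An \emph{equilibrium} of \eqref{P} is a point $x\in C$ with $-\nabla F(x)\in N_C(x)$. The equilibria are the zeros of the Lipschitz function
$$
\res(x):=\Vert x-\proj_C(x-\nabla F(x))\Vert .
$$

The next result is classical (see \cite[Chapter~III]{Brezis} and \cite[Proposition~1]{ET}).
\begin{Lemma}\label{sweep}
For $x_0\in C$ and $p\in L^1_{\loc}(\R_+;\H)$, the problem $\dot x\in-N_C(x)+p$, $x(0)=x_0$, has a unique locally absolutely continuous solution $x=:\Sol(x_0,p)$. The reaction $\eta:=p-\dot x$ satisfies $\langle\eta,\dot x\rangle=0$ a.e. In particular, $\dot x=\proj_{T_C(x)}(p)$ and $\Vert\dot x\Vert\leq\Vert p\Vert$ a.e. Moreover,
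\begin{equation}\label{contraction}
\Vert\Sol(x_0,p)(t)-\Sol(x_0',p')(t)\Vert\leq\Vert x_0-x_0'\Vert+\int_0^t\Vert p-p'\Vert\,ds .
\end{equation}
\end{Lemma}

The fixed point argument of \cite{Vilches} gives the following well-posedness result. It shows that \eqref{P} has a unique solution on $\R_+$, which is locally Lipschitz by Lemma \ref{sweep}.
\begin{Lemma}\label{wellposed}
Let $g\colon\H\to\H$ be $L$-Lipschitz. For $x_0\in C$ and $e\in L^1_{\loc}(\R_+;\H)$, there is a unique continuous $x$ with $x=\Sol(x_0,\kappa*g(x)+e)$. If $x'$ corresponds to $(x_0',e')$, then
$$
\Vert x(t)-x'(t)\Vert\leq\Big(\Vert x_0-x_0'\Vert+\int_0^T\Vert e-e'\Vert\,ds\Big)\exp(LW(T)T)\quad\textrm{for } 0\leq t\leq T .
$$
\end{Lemma}
\begin{proof}
For $t\leq T$, one has $\int_0^t\Vert\kappa*(g(x)-g(x'))\Vert\leq LW(T)\int_0^t\Vert x-x'\Vert$. By \eqref{contraction}, some iterate of $x\mapsto\Sol(x_0,\kappa*g(x)+e)$ is a contraction of $C([0,T];\H)$. The estimate follows from Gronwall's inequality.
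\end{proof}

\begin{definition}
The kernel $\kappa$ has a \emph{convex resolvent} if \eqref{resolvent} holds for some $b\geq0$ and some nonincreasing convex function $\ell\colon]0,+\infty[\,\to\R_+$ that is integrable near $0$.
\end{definition}

Identity \eqref{resolvent} says that $(b\delta_0+\ell\,dt)*\kappa$ is the Lebesgue measure on $\R_+$. At $t=0$ it gives $bc=0$. Denote Laplace transforms by a hat, and put $a:=\ell(+\infty)$ and $n:=-\ell'$. Then \eqref{resolvent} reads $s(b+\hat\ell(s))\hat\kappa(s)=1$. Hence $\kappa$ has a convex resolvent if and only if $\hat\kappa$ is finite on $]0,+\infty[$ and
\begin{equation}\label{Laplace}
\frac1{\hat\kappa(s)}=a+bs+\int_0^\infty(1-e^{-st})\,n(t)\,dt\quad(s>0),\qquad\textrm{with } a,b\geq0\textrm{ and } n\geq0\textrm{ nonincreasing}.
\end{equation}
Letting $s\to0$ shows that $a=1/m$, where $1/\infty:=0$.

\section{Energy inequalities for sweeping processes with memory}\label{sec-energy}

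In this section the force $u$ is a given function of time. We determine when its work along $\Sol(x_0,\kappa*u)$ is always nonnegative.

Suppose first that $\kappa$ has a convex resolvent, and let $\Pi$ be the nonnegative measure $\ell''$ on $]0,+\infty[$. Then
$$
\ell(t)=a+\int(h-t)_+\,\Pi(dh),\qquad\int\min\{h,h^2\}\,\Pi(dh)<+\infty .
$$
The measures $\Pi_j:=\Pi|_{[1/j,+\infty[}+2bj^2\delta_{1/j}$ are finite and have a finite first moment. For $h>0$ and a function $p$, extended by $0$ to negative times, we put
$$
\Delta_hp(t):=hp(t)-\int_{t-h}^tp(s)\,ds=\frac{d}{dt}\big((h-\cdot)_+*p\big)(t).
$$

\begin{Lemma}\label{inverse}
Assume that $\kappa$ has a convex resolvent. Let $p$ be locally absolutely continuous on $\R_+$ with $bp(0)=0$, and set $Dp:=\frac{d}{dt}(bp+\ell*p)$. Then $\kappa*Dp=p$ and
\begin{equation}\label{approx}
Dp=ap+\lim_{j\to\infty}\int\Delta_hp\;\Pi_j(dh)\quad\textrm{in } L^1_{\loc}.
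\end{equation}
If $u$ is locally absolutely continuous, then $p:=\kappa*u$ satisfies these assumptions and $Dp=u$.
\end{Lemma}
\begin{proof}
By \eqref{resolvent}, $\int_0^t\kappa*Dp=\kappa*(bp+\ell*p)(t)=\int_0^tp$, which is the first assertion. The integral in \eqref{approx} equals $\ell_jp(0)+\ell_j*\dot p$, where $\ell_j(t):=\int(h-t)_+\Pi_j(dh)$. The function $\ell_j$ is the sum of a part that increases to $\ell-a$ and of $b$ times the approximate identity $2j^2(1/j-t)_+$. Since $bp(0)=0$, we obtain \eqref{approx}. Finally, $p=\kappa*u$ is locally absolutely continuous, $bp(0)=bcu(0)=0$, and $(bp+\ell*p)(t)=\int_0^tu$.
\end{proof}

\begin{Theorem}[Energy inequality]\label{energy}
Assume that $\kappa$ has a convex resolvent. Let $u\colon\R_+\to\H$ be locally absolutely continuous, $x_0\in C$ and $x:=\Sol(x_0,\kappa*u)$. Then
$$
\int_0^T\langle u,\dot x\rangle\,dt\geq\frac1m\int_0^T\Vert\dot x\Vert^2dt\quad\textrm{for all } T\geq0 .
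$$
\end{Theorem}
\begin{proof}
Write $p:=\kappa*u=\dot x+\eta$, and set $x=x_0$ and $\eta=0$ at negative times. For $h>0$, consider
\begin{equation}\label{storage}
K_h(t):=\frac12\int_{t-h}^t(h-t+s)\Vert\dot x(s)\Vert^2ds,\qquad
R_h(t):=\int_{t-h}^t\langle\eta(s),x(s)-x(t)\rangle\,ds .
\end{equation}
Both functions vanish at $t=0$ and are nonnegative, the second one because $\eta(s)\in N_C(x(s))$ and $x(t)\in C$. Using $\langle\eta,\dot x\rangle=0$, we find for a.e. $t$
\begin{equation}\label{dissipation}
\begin{aligned}
\langle\Delta_h\dot x(t),\dot x(t)\rangle-\dot K_h(t)&=\frac12\int_{t-h}^t\Vert\dot x(t)-\dot x(s)\Vert^2ds\geq0,\\
\langle\Delta_h\eta(t),\dot x(t)\rangle-\dot R_h(t)&=\langle\eta(t-h),x(t-h)-x(t)\rangle\geq0 .
\end{aligned}
\end{equation}
Hence $\int_0^T\langle\Delta_hp,\dot x\rangle\,dt\geq0$ for every $h>0$. Since $\dot x$ is locally bounded, $u=Dp$ and $\langle p,\dot x\rangle=\Vert\dot x\Vert^2$, the result follows from \eqref{approx}.
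\end{proof}

For the converse, the half-line suffices. The idea is that a point at rest on the boundary can be pushed against it arbitrarily hard without doing any work.

\begin{Theorem}[Converse of the energy inequality]\label{converse}
Let $\H=\R$ and $C=\R_+$. Assume that $\int_0^\infty u\dot\xi\,dt\geq0$ whenever $\xi_0\geq0$, $u\in C_c^\infty(]0,+\infty[)$ and $\xi=\Sol(\xi_0,\kappa*u)$. Then $\kappa$ has a convex resolvent.
\end{Theorem}
\begin{proof}
The assumption implies
\begin{equation}\label{truncated}
\int_0^Tu\dot\xi\,dt\geq0\quad\textrm{for all } T>0\textrm{ and all smooth } u\textrm{ vanishing near } 0 .
\end{equation}
Indeed, cutting $u$ off on $[T,T+\delta]$ leaves $\xi$ unchanged on $[0,T]$, and the work done on $[T,T+\delta]$ is $O(\delta)$.

\smallskip\noindent\textbf{Claim 1:} The function $\phi:=1/\hat\kappa$ is holomorphic on $\{\operatorname{Re}s>0\}$ and
\begin{equation}\label{growth}
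|\phi(s)|\leq\phi(1)\frac{|s+1|^2}{\operatorname{Re}s}.
\end{equation}
\emph{Proof of Claim 1:} If $\xi_0$ is large, then $\dot\xi=\kappa*u$ on the support of $u$. Thus $Q(u):=\int u\,(\kappa*u)\,dt\geq0$ for test functions and, by density, for all compactly supported $u\in L^2(\R_+)$. The choice $u=\mathbf 1_{[0,2]}-\mathbf 1_{[j,j+2]}$, $j\geq2$, gives
$$
\kappa([j-1,j+1])\leq\int(2-|h-j|)_+\,\kappa(dh)\leq2Q(\mathbf 1_{[0,2]}).
$$
So $\hat\kappa(s)$ converges absolutely for $\operatorname{Re}s>0$. Apply $Q\geq0$ to the real and imaginary parts of $e^{-st}\mathbf 1_{[0,T]}$, add, and let $T\to\infty$. We obtain $\operatorname{Re}\hat\kappa(s)/(2\operatorname{Re}s)\geq0$. As $\hat\kappa(1)>0$, the minimum principle gives $\operatorname{Re}\hat\kappa>0$. Hence $\phi$ maps the right half-plane into itself. By Schwarz's lemma, $|\phi(s)-\phi(1)|\leq\varrho\,|\phi(s)+\phi(1)|$, where $\varrho:=|s-1|/|s+1|$. Thus $|\phi(s)|\leq4\phi(1)/(1-\varrho^2)$, which is \eqref{growth}.

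\smallskip
By \eqref{growth} and the inversion formula, $s^{-4}\phi(s)$ is the Laplace transform of a continuous function $\Theta$ on $\R$ that vanishes for $t\leq0$ and is $O(e^{\delta t})$ for every $\delta>0$. Let $\Phi$ be the distribution $\Theta^{(4)}$. For $p\in C_c^\infty(]0,+\infty[)$, the function $u:=\Phi*p$ is smooth and vanishes near $0$. Taking Laplace transforms shows that $\kappa*u=p$.

\smallskip\noindent\textbf{Claim 2:} On $]0,+\infty[$, one has $\Phi=-n$ for a nonnegative nonincreasing function $n$.\newline
\emph{Proof of Claim 2:} Let $\delta>0$ and $0\leq\alpha\in C_c^\infty(]0,\delta[)$. Let $\xi\geq0$ be smooth, with $\xi(0)=0$ and $\dot\xi\in C_c^\infty(]\delta,+\infty[)$. For every $\lambda>0$ we have $-\lambda\alpha(t)\in N_{\R_+}(\xi(t))$, so $\xi=\Sol(0,\dot\xi-\lambda\alpha)$. Apply \eqref{truncated} to $u=\Phi*(\dot\xi-\lambda\alpha)$, divide by $\lambda$ and let $\lambda\to\infty$. We get
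$$
\int(\Phi*\alpha)\,\dot\xi\,dt\leq0 .
$$
Taking $\dot\xi\geq0$ gives $\Phi*\alpha\leq0$ on $]\delta,+\infty[$. Taking $\xi$ with compact support gives $(\Phi*\alpha)'\geq0$ there. Letting $\delta\to0$ with $\int\alpha=1$, we conclude that $\Phi\leq0$ and $\Phi'\geq0$ on $]0,+\infty[$.

\smallskip\noindent\textbf{Claim 3:} Formula \eqref{Laplace} holds.\newline
\emph{Proof of Claim 3:} For $s>0$, differentiating $\phi(s)=\int_0^\infty\Theta(t)\,\partial_t^4e^{-st}dt$ gives
$$
\phi^{(5)}(s)=-\int_0^\infty\Theta(t)\,\partial_t^4(t^5e^{-st})\,dt=\int_0^\infty t^5e^{-st}n(t)\,dt .
$$
To justify the last equality, multiply $t^5e^{-st}$ by $\chi(t/\delta)(1-\chi(\delta t))$, where $\chi$ is smooth and increases from $0$ to $1$ on $[1,2]$, and use Claim 2. The fourth derivative changes by $O(\delta)$ on $[0,2\delta]$ and by an exponentially decaying term on $[1/\delta,+\infty[$. The right-hand side converges monotonically as $\delta\to0$.

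By \eqref{growth} and Cauchy's estimates, $\phi^{(i)}(s)=O(s^{1-i})$ as $s\to+\infty$. Three integrations from $+\infty$ therefore yield $-\phi''(s)=\int_0^\infty t^2e^{-st}n(t)\,dt$. So $\phi$ is concave and positive on $]0,+\infty[$, hence nondecreasing. Two more integrations give \eqref{Laplace}, with $b:=\phi'(+\infty)\geq0$ and $a:=\phi(0^+)\geq0$.
\end{proof}

\section{Integro-differential projected gradient systems}\label{sec-main}

We now return to \eqref{P}. The next lemma converts a force that does negative work into a gradient, by adding a coordinate that serves as a clock. We write $x=(y,\xi)\in\R^2$ and $C_+:=\R\times\R_+$.

\begin{Lemma}\label{ramp}
Assume that $\kappa$ does not have a convex resolvent. Then there exist $\xi_0\geq0$, positive numbers $\sigma,\gamma,Y,T$, and $G\in C^\infty(\R^2)$ with bounded first and second derivatives, such that the following hold.
\begin{itemize}
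\item[(a)] For some $y_0>0$, one has $G=0$ on $\{y\leq y_0\}$ and $G=\gamma$ on $\{y\geq Y\}$.
\item[(b)] The solution $\bar x=(\bar y,\bar\xi)$ of \eqref{P} on $C_+$, with potential $F_0:=G-\sigma y$ and initial point $(0,\xi_0)$, satisfies
$$
\partial_yG(\bar x(t))<\sigma\ \textrm{ on } [0,T]\qquad\textrm{and}\qquad Y<\bar y(T)<\gamma/\sigma .
$$
\end{itemize}
In particular, $F_0(\bar x(T))>F_0(\bar x(0))$. If $m<+\infty$, one can take $\xi_0=0$.
\end{Lemma}
\begin{proof}
By Theorem \ref{converse}, there are $\xi_0\geq0$ and $u\in C_c^\infty(]0,+\infty[)$ such that the solution $\xi=\Sol(\xi_0,\kappa*u)$ on the half-line satisfies $\int\dot u\xi=-\int u\dot\xi>0$.

If $m<+\infty$, we reduce to $\xi_0=0$ by lifting the point slowly. Take $0\leq\alpha\in C_c^\infty(]0,1[)$ with $\int\alpha=\xi_0/m$. Put $\alpha_j(t):=\alpha(t/j)/j$, $u_j:=\alpha_j+u(\cdot-2j)$ and $\xi_j:=\Sol(0,\kappa*u_j)$. We have $0\leq\kappa*\alpha_j=O(1/j)$ uniformly on $\R_+$. So the work done on $[0,2j]$ is $O(1/j)$, and $\xi_j(2j)=\int W(2j-s)\alpha_j(s)\,ds\to\xi_0$. By \eqref{contraction}, $\xi_j(2j+\cdot)\to\xi$ locally uniformly. Hence $\int u_j\dot\xi_j\to-\int\dot u\xi<0$, and we may replace $(\xi_0,u)$ by $(0,u_j)$ for large $j$.

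Translating $u$ to the right, we may assume that it is supported in $]t_0,t_1[$, where $W(t_0)>0$. Set
$$
T:=t_1+1,\qquad y(t):=\sigma\int_0^tW(s)\,ds,\qquad Y:=y(t_1),
$$
with $\sigma>0$ so small that $\sigma y(T)<\int\dot u\xi$. The function $y$ is $C^1$ and $\dot y>0$ on $[t_0,+\infty[$. Hence $u=U\circ y$ for some $U\in C_c^1(]y(t_0),Y[)$. Mollify $U$, and redefine $u:=U\circ y$ and $\xi:=\Sol(\xi_0,\kappa*u)$. This changes $u$ slightly in $C^1$ and $\xi$ slightly in $C([0,T])$. We may thus assume that $U$ is smooth and that $\gamma:=\int\dot u\xi>\sigma y(T)$.

The relation $\psi(y(t)):=\xi(t)U'(y(t))$ defines a Lipschitz function $\psi$ with compact support in $]0,Y[$ and integral $\gamma$. Choose $\zeta\in C_c^\infty(\R)$ equal to the identity near $\xi([0,T])$, and put
$$
G(y,\xi):=\int_0^y\psi(s)\,ds-U(y)\zeta(\xi).
$$
Then (a) holds and $\nabla G$ is Lipschitz. Along the curve $(y(t),\xi(t))$, $0\leq t\leq T$, we have $\partial_yG=0$ and $-\nabla F_0=(\sigma,u)$. So this curve solves \eqref{P}, and (b) holds. Finally, we mollify $\psi$. This makes $G$ smooth, preserves (a), and changes $\nabla G$ by a uniformly small amount. By Lemma \ref{wellposed}, applied with the unmollified field, the strict inequalities in (b) persist.
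\end{proof}

We can now state the main result. In assertions (b), (c) and (d), the space $\H$, the set $C$, the point $x_0\in C$ and the potential $F$ are arbitrary, subject to $(\H_C)$ and $(\H^F)$.

\begin{Theorem}\label{main}
For a kernel $\kappa$ satisfying $(\H^\kappa)$, the following assertions are equivalent.
\begin{itemize}
\item[(a)] The kernel $\kappa$ has a convex resolvent.
\item[(b)] For every locally absolutely continuous $u$, the function $x=\Sol(x_0,\kappa*u)$ satisfies $\int_0^T\langle u,\dot x\rangle\,dt\geq0$ for all $T\geq0$.
\item[(c)] Every solution of \eqref{P} satisfies $F(x(t))\leq F(x_0)$ for all $t\geq0$.
\end{itemize}
If $k\in L^1(\R_+)$, they are also equivalent to the following one.
\begin{itemize}
\item[(d)] Every bounded solution of \eqref{P} satisfies $\res(x(t))\to0$ as $t\to+\infty$. In particular, all its strong cluster points are equilibria.
\end{itemize}
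\end{Theorem}
\begin{proof}
Theorems \ref{energy} and \ref{converse} show that (a) and (b) are equivalent. If (a) holds, Theorem \ref{energy} with $u=-\nabla F(x)$ gives
\begin{equation}\label{descent}
F(x(T))+\frac1m\int_0^T\Vert\dot x\Vert^2dt\leq F(x_0),
\end{equation}
and hence (c). By Lemma \ref{ramp}, (c) implies (a).

Now let $m<+\infty$, assume (a), and let $x$ be a bounded solution. Then $F(x)$ and $u$ are bounded, and $\dot x\in L^2(\R_+;\H)$ by \eqref{descent}. So $u(t)-u(t-h)\to0$ for each $h$. By dominated convergence, $e:=\kappa*u-mu$ tends to $0$. Since $u+(e-\dot x)/m\in N_C(x)$, we have $x=\proj_C(x+u+(e-\dot x)/m)$, and therefore $m\res(x)\leq\Vert e\Vert+\Vert\dot x\Vert$ a.e. As $\res$ is Lipschitz,
$$
\res(x(t))=O\Big(\int_t^{t+1}(\Vert e\Vert+\Vert\dot x\Vert)\,ds\Big)\to0,
$$
which is (d). The implication from (d) to (a) follows from Theorem \ref{oscillation} below.
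\end{proof}

In finite dimension, the cluster set of a bounded solution is connected. So, under (d), such a solution converges whenever the equilibria are isolated.

\subsection{Persistent oscillations in the plane}

\begin{Theorem}\label{oscillation}
Assume that $k\in L^1(\R_+)$ and that $\kappa$ does not have a convex resolvent. Then there exist a square $C\subset\R^2$, a function $F\in C_c^\infty(\R^2)$ and $x_0\in C$ such that the solution of \eqref{P} satisfies $\inf_{t\geq0}\res(x(t))>0$. Moreover, $F(x(t))$ has no limit.
\end{Theorem}
\begin{proof}
We use Lemma \ref{ramp} with $\xi_0=0$. Crossing the strip $0\leq y\leq Y$ raises $F_0$ by
$$
2\pi\beta:=\gamma-\sigma Y>0 .
$$
We shall spend this gain on a long and gentle descent that leads back to the entrance of the strip. The memory of the crossing fades on the way, so the crossing can be repeated.

\smallskip\noindent\emph{The return path.} Use polar coordinates $X=(r\sin\theta,1-r\cos\theta)$ centered at $(0,1)$. Let $\mathcal A:=\{1/2\leq r\leq3\}$, $\mu:=1/10$ and
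$$
B(X):=\beta\nabla(\theta+\mu\log r)=\frac{\beta}{r^2}\big(1-X_2+\mu X_1,\;X_1-\mu(1-X_2)\big).
$$
When applying Lemma \ref{wellposed}, we extend $B$ from $\mathcal A$ to a Lipschitz field on $\R^2$. Let $\bar X$ solve
\begin{equation}\label{slow}
\frac{d\bar X}{d\tau}\in-N_{C_+}(\bar X)+mB(\bar X),\qquad\bar X(0)=0 .
\end{equation}
On $[-2,\mu]\times\{0\}$ we have $B_1>0\geq B_2$, so $\bar X$ slides along the boundary up to $(\mu,0)$. It then follows the spiral $r=r_0e^{\mu(\theta-\theta_0)}$, where $r_0=\sqrt{1+\mu^2}$ and $\theta_0=\arctan\mu$. On this spiral, $r\cos\theta$ decreases from $1$ for $\theta\in[\theta_0,\theta_0+\pi]$ and exceeds $1$ at $\theta=2\pi$. Also, $r_0e^{2\pi\mu}<2$. Hence $\bar X$ lands on $]-2,0[\times\{0\}$ and slides back to $0$.

Thus $\bar X$ is periodic, with least period $P$, and we extend it to $\R$. It stays in $\{1\leq r\leq2\}$ and meets the segment $\{0\}\times[0,1]$ only at times in $P\mathbb Z$. Fix $\rho\in\,]0,1/2[$ such that $B_1\geq\beta/2$ and $B_2\leq-\mu\beta/2$ on $\rho\mathbb B$. Fix $\tau_*\in\,]0,P/4[$ such that, for $|\tau|\leq\tau_*$, the point $\bar X(\tau)$ slides along the boundary inside $\frac\rho2\mathbb B$.

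\smallskip\noindent\emph{The potential.} Let $\eps>0$ be small. Let $\chi_\eps$ be the convolution of $\mathbf 1_{[0,Y]}$ with a nonnegative mollifier supported in $[0,\eps^2]$, and set
$$
G_\eps(y,\xi):=G(y,\xi)-\sigma\int_0^y\chi_\eps(s)\,ds .
$$
Then $G_\eps=0$ for $y\leq0$, $G_\eps=2\pi\beta$ for $y\geq Y+\eps^2$, and $\nabla G_\eps$ is bounded independently of $\eps$. Consider the field
\begin{equation}\label{field}
x\mapsto\eps B(\eps x)-\mathbf 1_{\{\eps\xi<1\}}\nabla G_\eps(x).
\end{equation}
The strip $0\leq y\leq Y+\eps^2$ meets the line $\eps\xi=1$ only in the hole of the annulus $\eps^{-1}\mathcal A$. So \eqref{field} is smooth and curl-free near this annulus. Its circulation around the hole is $2\pi\beta-2\pi\beta=0$. Therefore it coincides on $\eps^{-1}\mathcal A$ with $-\nabla F$ for some $F\in C_c^\infty(\R^2)$.

Let $x=(y,\xi)$ solve \eqref{P} on $C_+$ with this $F$ and with $x_0:=\eps^{-1}\bar X(P/2)$. Put $X:=\eps x$ and $w:=-\mathbf 1_{\{\eps\xi<1\}}\nabla G_\eps(x)$. Note that $w(t)=0$ unless $x(t)$ lies in $\Sigma:=[0,Y+\eps^2]\times[0,1/\eps]$. As long as $X$ stays in $\mathcal A$, we have $x=\Sol(x_0,p)$ with
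$$
p:=\eps\,\kappa*B(X)+\kappa*w .
$$
We call $x$ \emph{regular} on $[0,t^*]$ if the following hold on this interval: $X\in\mathcal A$; the first component $w_1$ is nonnegative; and $w$ vanishes outside a union of intervals $[t_i,t_i+T]$ with $t_{i+1}-t_i\geq P/(2\eps^2)$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$. They are uniform in time and in the number of these intervals.

\smallskip\noindent\textbf{Claim 1:} There is $c_0>0$ such that, if $\eps$ is small and $x$ is regular on $[0,t^*]$, then:
\begin{itemize}
\item[(i)] if $1/\eps\leq t\leq t^*$ and $\Vert X(t)\Vert\leq\rho$, then $\dot y(t)=p_1(t)\geq c_0\eps$ and $p_2(t)\leq-c_0\eps+\Vert(\kappa*w)(t)\Vert$;
\item[(ii)] if $s\geq 0$ and $\Vert X(s)-\bar X(\tau)\Vert\leq\eps$, then $X(t)=\bar X(\tau+\eps^2(t-s))+o(1)$ for $s\leq t\leq\min\{t^*,s+2P/\eps^2\}$.
\end{itemize}
\emph{Proof of Claim 1:} For every interval $I\subset[0,t^*]$, regularity and Fubini's theorem give
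\begin{equation}\label{sparse}
\int_I\Vert w\Vert\,dt=O(1+\eps^2|I|),\qquad\int_I\Vert\kappa*w\Vert\,dt=O(1+\eps^2|I|).
\end{equation}
Since $\Vert\dot x\Vert\leq\Vert p\Vert$, it follows that $\Vert X(t)-X(t-h)\Vert=O(\eps+\eps^2h)$ for $0\leq h\leq t\leq t^*$. Now $\int\min\{1,\eps+\eps^2h\}\,\kappa(dh)\to0$ and $W(1/\eps)\to m$. Therefore
$$
(\kappa*B(X))(t)=mB(X(t))+o(1)\quad\textrm{for } 1/\eps\leq t\leq t^* .
$$
Together with $\kappa*w_1\geq0$, this gives (i). In the time variable $\eps^2t$, the curve $X$ solves the inclusion in \eqref{slow} with the additional term $\eps^{-1}p-mB(X)$. If $|I|\leq2P/\eps^2$, the $L^1$ norm of this term on $\eps^2I$ is at most
$$
\eps^2\int_I\Vert\kappa*B(X)-mB(X)\Vert\,dt+\eps\int_I\Vert\kappa*w\Vert\,dt=o(1),
$$
where the times $t\leq1/\eps$ contribute $O(\eps)$. Lemma \ref{wellposed}, with the kernel $m\delta_0$, gives (ii).

\smallskip
We now construct times $1/\eps\leq t_j<t_j'\leq t_j+T$, for $j\geq1$, such that
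\begin{equation}\label{induction}
x\textrm{ is regular on } [0,t_j']\textrm{ with the times } t_1,\dots,t_j,\qquad\Vert x(t_j)\Vert\leq1,\qquad y(t_j')=Y+2\eps^2 .
\end{equation}
Put $t_0:=-P/(2\eps^2)$ and $t_0':=0$. Let $j=0$, or let $j\geq1$ and assume \eqref{induction}.

\smallskip\noindent\textbf{Claim 2:} There is $t_{j+1}\geq\max\{1/\eps,\,t_j+P/(2\eps^2)\}$ such that $X\in\mathcal A$ and $w=0$ on $[t_j',t_{j+1}]$. Moreover, with $w^-:=w\mathbf 1_{[0,t_{j+1}]}$,
$$
y(t_{j+1})=0,\qquad\xi(t_{j+1})=o(1),\qquad\int_{t_{j+1}}^{t_{j+1}+T}\Vert\kappa*w^-\Vert\,dt=o(1).
$$
\emph{Proof of Claim 2:} Write $\tau(t):=\eps^2(t-t_j)$. Let $t_{j+1}$ be the first time after $t_j'$ at which $x\in\Sigma$, or $X\in\partial\mathcal A$, or $\tau(t)=2P$. Then $x$ is regular on $[0,t_{j+1}]$, and Claim 1(ii) gives
\begin{equation}\label{shadow}
X(t)=\bar X(\tau(t))+o(1)\quad\textrm{on } [t_j',t_{j+1}].
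\end{equation}
In particular, $X$ does not reach $\partial\mathcal A$. While $\tau(t)\leq\tau_*$, which concerns only $j\geq1$, Claim 1(i) shows that $y$ increases, so $x\notin\Sigma$. While $\tau_*\leq\tau(t)\leq P-\tau_*/2$, the point $X(t)$ stays at a fixed distance from $\{0\}\times[0,1]$, so again $x\notin\Sigma$. While $|\tau(t)-P|\leq\tau_*$, we have $\Vert X\Vert\leq\rho$. Since $\bar X_1(P-\tau_*)<0<\bar X_1(P+\tau_*)$, \eqref{shadow} forces $x$ to enter $\Sigma$ from the left during this last period. Thus
$$
y(t_{j+1})=0\qquad\textrm{and}\qquad P-\tau_*/2\leq\tau(t_{j+1})\leq P+\tau_* .
$$
Let $s:=t_{j+1}-\tau_*/(2\eps^2)$, and note that $s\geq P/(4\eps^2)$. On $[s,t_{j+1}+T]$, only lags $h\geq s-t_j'\geq P/(4\eps^2)$ contribute to $\kappa*w^-$. By the first estimate in \eqref{sparse},
\begin{equation}\label{forgotten}
\int_s^{t_{j+1}+T}\Vert\kappa*w^-\Vert\,dt=O\big(\kappa([P/(4\eps^2),+\infty[)\big)=o(1).
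\end{equation}
On $[s,t_{j+1}]$, Claim 1(i) gives $\dot\xi=p_2\leq-c_0\eps+\Vert\kappa*w^-\Vert$ wherever $\xi>0$. Also, $\xi(s)=o(1/\eps)$ by \eqref{shadow}. If $\xi$ had no zero in $[s,t_{j+1}]$, we would get $\xi(t_{j+1})\leq o(1/\eps)-c_0\tau_*/(2\eps)<0$. So it has one. Integrating from the last zero and using \eqref{forgotten}, we obtain $\xi(t_{j+1})=o(1)$.

\smallskip\noindent\textbf{Claim 3:} Property \eqref{induction} holds for $j+1$.\newline
\emph{Proof of Claim 3:} Fix $\delta>0$, independent of $\eps$, such that $\partial_yG<\sigma$ within distance $\delta$ of $\bar x([0,T])$. Put $\tilde x=(\tilde y,\tilde\xi):=x(t_{j+1}+\cdot)$. Let $T'$ be the first $t\geq0$ at which
$$
\tilde y(t)=Y+2\eps^2,\qquad\textrm{or}\qquad\Vert\tilde x(t)-\bar x(t)\Vert=\delta,\qquad\textrm{or}\qquad t=T .
$$
On $[t_{j+1},t_{j+1}+T']$ we have $X=O(\eps)$. We also have $w_1=\sigma\chi_\eps(y)-\partial_yG(x)\geq0$, because $\chi_\eps(y)=1$ wherever $\nabla G\neq0$. So $x$ is regular on $[0,t_{j+1}+T']$, and $\tilde y$ increases on $[0,T']$ with speed at least $c_0\eps$. Consequently, $\chi_\eps(\tilde y)=1$ on $[0,T']$ outside a set of measure $O(\eps)$.

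On $[0,T']$ we have $\tilde x=\Sol(\tilde x(0),-\kappa*\nabla F_0(\tilde x)+e)$, where
$$
e:=\big(\eps\,\kappa*B(X)+\kappa*w^-\big)(t_{j+1}+\cdot)+\kappa*\big(\sigma\chi_\eps(\tilde y)-\sigma,\,0\big).
$$
By the preceding remark and Claim 2, $\int_0^{T'}\Vert e\Vert\,dt=o(1)$ and $\tilde x(0)=o(1)$. Lemma \ref{wellposed}, applied to the fixed field $-\nabla F_0$, gives $\tilde x-\bar x=o(1)$ on $[0,T']$. This excludes the second alternative in the definition of $T'$. It also excludes the third, since $\bar y(T)>Y$. Hence \eqref{induction} holds with $t_{j+1}':=t_{j+1}+T'$.

\smallskip
None of the smallness conditions on $\eps$ depends on $j$, so we can fix $\eps$ for which the induction never stops. Then $X$ stays in $\mathcal A$ forever. At each point $x$ of the trajectory, and hence of its closure, either $-\partial_yF(x)\geq\eps\beta/2$ or $-\nabla F(x)=\eps B(\eps x)$. The field $B$ has no zero in $\mathcal A$, and $B_1>0$ on $\mathcal A\cap\{X_2=0\}$. So this compact closure contains no equilibrium. Moreover, $F(x(t_j'))-F(x(t_j))=2\pi\beta+O(\eps)\geq\pi\beta$ for all $j\geq1$. It remains to replace $C_+$ by the square $[-5/\eps,5/\eps]\times[0,10/\eps]$, which coincides with $C_+$ near $\eps^{-1}\mathcal A$.
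\end{proof}

\section{Convergence of solutions for convex potentials}\label{sec-convex}

For convex potentials, the whole trajectory converges weakly, with no compactness assumption and no moment condition on $k$. The corresponding result without memory is due to Bruck \cite{Bruck}, and for an exponential kernel without constraint to Alvarez \cite{Alvarez}. We use Opial's lemma \cite{Opial}: if $\Vert x(t)-z\Vert$ converges for every $z$ in a nonempty set, and this set contains all weak sequential cluster points of $x(t)$, then $x(t)$ converges weakly to one of its elements.

\begin{Theorem}\label{convex}
Assume that $k\in L^1(\R_+)$ and that $\kappa$ has a convex resolvent. Let $F$ be convex and attain its minimum over $C$. Then every solution of \eqref{P} converges weakly to a minimizer of $F$ over $C$, and
$$
F(x(t))-\min_CF=O(1/t),\qquad\int_0^\infty t\Vert\dot x(t)\Vert^2dt<+\infty .
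$$
\end{Theorem}
\begin{proof}
We keep the notation of the proof of Theorem \ref{energy}, with $u=-\nabla F(x)$. By \eqref{descent}, $M:=\int_0^\infty\Vert\dot x\Vert^2dt$ is finite. Fix a minimizer $z$ and put
\begin{gather*}
E:=F(x)-F(z),\qquad q:=\tfrac12\Vert x-z\Vert^2,\qquad d_h(t):=x(t)-x(t-h),\\
J(T):=\int_0^Tt\Vert\dot x\Vert^2dt,\qquad Q(T):=\max_{[0,T]}\Vert x-x_0\Vert^2,\qquad Z:=J+Q .
\end{gather*}
Note that $Z(T)\leq2MT$. The function
$$
\omega(\lambda):=2bM+\int\min\{h^2M,8h\lambda\}\,\Pi(dh)
$$
is finite and nondecreasing. By dominated convergence, $\omega(\lambda)/\lambda\to0$ as $\lambda\to+\infty$.

\smallskip\noindent\textbf{Claim 1:} For $h,T>0$, both $\int_0^T\Vert d_h\Vert^2dt$ and $-\int_0^Tt\langle\Delta_h\dot x,\dot x\rangle\,dt$ are at most $\min\{h^2M,8hZ(T)\}$.\newline
\emph{Proof of Claim 1:} The inequality $\Vert d_h(t)\Vert^2\leq h\int_{t-h}^t\Vert\dot x\Vert^2$ bounds the first quantity by $h^2M$. By \eqref{dissipation} and integration by parts, the second is at most $\int_0^TK_h\leq h^2M/4$.

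Next, $\Vert d_h\Vert^2\leq4Q(T)$ on $[0,T]$. If $T>2h$, then also $\int_{2h}^Tt\Vert d_h\Vert^2dt\leq2h^2J(T)$, because $t\leq2s$ when $t\geq2h$ and $s\geq t-h$. Splitting the integrals at $2h$, we get $\int_0^T\Vert d_h\Vert^2dt\leq8hZ(T)$ and $\int_0^Tt\Vert d_h\Vert^2dt\leq8h^2Z(T)$. It remains to note that $\langle\Delta_h\dot x,\dot x\rangle=h\Vert\dot x\Vert^2-\langle d_h,\dot x\rangle\geq-\Vert d_h\Vert^2/(4h)$.

\smallskip
By Claim 1, the function $\Gamma:=b\Vert\dot x\Vert^2+\frac12\int\Vert d_h\Vert^2\,\Pi(dh)$ satisfies $\int_0^T\Gamma\leq\omega(Z(T))$. It is the limit of $\frac12\int\Vert d_h\Vert^2\,\Pi_j(dh)$ in $L^1_{\loc}$.

\smallskip\noindent\textbf{Claim 2:} The functions $\int R_h\,\Pi_j(dh)$ converge in $L^1_{\loc}$ to some $R\geq0$, and
\begin{equation}\label{distance}
\dot q+\kappa*(E+R)\leq\kappa*\Gamma\quad\textrm{a.e.}
\end{equation}
\emph{Proof of Claim 2:} The scalar function $\pi:=\langle p,x-z\rangle$ is locally absolutely continuous, and $b\pi(0)=0$. From $p=\dot x+\eta$ and \eqref{storage},
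$$
\Delta_h\pi(t)-\langle\Delta_hp(t),x(t)-z\rangle=\int_{t-h}^t\langle p(s),x(t)-x(s)\rangle\,ds=\frac12\Vert d_h(t)\Vert^2-R_h(t).
$$
Integrate against $\Pi_j$ and apply Lemma \ref{inverse} to $\pi$ and to $p$. All terms other than the last converge in $L^1_{\loc}$, so the last one does too, and $D\pi=\langle u,x-z\rangle+\Gamma-R$. Convexity gives $\langle u,x-z\rangle\leq-E$. Finally, $\kappa*D\pi=\pi=\dot q+\langle\eta,x-z\rangle\geq\dot q$. This proves \eqref{distance}.

\smallskip\noindent\textbf{Claim 3:} The functions $Z(T)$ and $TE(T)$ are bounded.\newline
\emph{Proof of Claim 3:} Integrating \eqref{distance} gives $q(T)+(W*(E+R))(T)\leq q(0)+m\,\omega(Z(T))$. Choose $\tau>0$ with $W(\tau)\geq m/2$. Since $\Vert x-x_0\Vert^2\leq4q+4q(0)$, we obtain
$$
Q(T)\leq8q(0)+4m\,\omega(Z(T)),\qquad m\int_0^T(E+R)\,dt\leq2q(0)+2m\,\omega(Z(T+\tau)).
$$
Now multiply \eqref{approx} by $t\dot x(t)$ and integrate over $[0,T]$. We have $\langle u,\dot x\rangle=-\dot E$, and \eqref{dissipation} gives $\int_0^Tt\langle\Delta_h\eta,\dot x\rangle\,dt\geq-\int_0^TR_h\,dt$. With Claim 1, this yields
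$$
TE(T)+\frac1mJ(T)\leq\int_0^T(E+R)\,dt+\omega(Z(T)).
$$
Combining the last three inequalities and using $\omega(\lambda)=o(\lambda)$, we find a constant $C_0$ such that
$$
mTE(T)+Z(T)\leq10q(0)+7m\,\omega(Z(T+\tau))\leq C_0+\tfrac12Z(T+\tau)\quad\textrm{for all } T\geq0 .
$$
As $Z$ grows at most linearly, iteration gives $Z\leq2C_0$. Then $mTE(T)\leq2C_0$, which proves Claim 3.

\smallskip
It follows that $\Gamma$ and $\kappa*\Gamma$ are integrable on $\R_+$. By \eqref{distance}, the positive part of $\dot q$ is integrable, so $q(t)$ converges. This holds for every minimizer $z$. Since $E(t)\to0$, $F$ is weakly lower semicontinuous and $C$ is weakly closed, all weak cluster points are minimizers. Opial's lemma completes the proof.
\end{proof}

\section{Application to classical memory kernels}\label{sec-kernels}

Condition \eqref{Laplace} has a probabilistic meaning. It says that $W$ is the scale function of a L\'evy process with no positive jumps and nonnegative mean (see \cite{KKR}). The next result decides it in the most common cases.

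\begin{proposition}\label{kernels}
Let $\kappa=c\delta_0+k\,dt$ satisfy $(\H^\kappa)$.
\begin{itemize}
\item[(a)] If $k$ is completely monotone, then $\kappa$ has a convex resolvent.
\item[(b)] If $c>0$, then $\kappa$ has a convex resolvent if and only if
$$
k=c\,(\nu+\nu*\nu+\nu*\nu*\nu+\cdots)
$$
for a nonincreasing function $\nu\geq0$ with $\int_0^\infty\nu\,dt\leq1$.
\item[(c)] If $k\neq0$ and $\int_0^\infty e^{\lambda t}k(t)\,dt<+\infty$ for every $\lambda>0$, then $\kappa$ does not have a convex resolvent.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The function $\hat\kappa$ is a nonzero Stieltjes function, so its reciprocal is a complete Bernstein function \cite[Theorem~7.3]{SSV}. This means that \eqref{Laplace} holds with $n$ completely monotone.

(b) If \eqref{Laplace} holds, letting $s\to+\infty$ gives $b=0$ and $a+\int n=1/c$. With $\nu:=cn$, formula \eqref{Laplace} becomes $\hat\kappa=c/(1-\hat\nu)$, which is the stated series. The argument is reversible.

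(c) The function $\phi=1/\hat\kappa$ is positive and real analytic on all of $\R$. If \eqref{Laplace} holds, then $-\phi''(s)=\int_0^\infty t^2e^{-st}n(t)\,dt$ for $s>0$. For the Laplace transform of a nonnegative function, a finite abscissa of convergence is a singular point \cite[Chapter~II, Theorem~5b]{Widder}. So this identity holds for all real $s$. Then $\phi$ is concave and positive on $\R$, hence constant. This forces $k=0$.
\end{proof}

By (a), the convergence results of Theorems \ref{main} and \ref{convex} apply to sums of decaying exponentials with positive weights. They also apply to $(1+t)^{-\alpha}$ with $\alpha>1$, and to $t^{-\alpha}e^{-t}$ with $0<\alpha<1$. By (b), the kernel need not be monotone: $c=1$ and $\nu=\frac12\mathbf 1_{[0,1]}$ give an integrable $k$ that equals $\frac12e^{t/2}$ on $]0,1[$.

By (c), every nonzero kernel with compact support admits the oscillations of Theorem \ref{oscillation}. This includes $k(t)=(1-t)_+^{d+1}$ for every integer $d\geq3$, although this kernel satisfies $(-1)^ik^{(i)}\geq0$ for $0\leq i\leq d$. Levin's theorem \cite{Levin} requires these signs only up to order $3$. Under constraints, no finite order is enough.

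It also includes $c=1$ with any nonzero compactly supported $k$ such that $\Vert k\Vert_{L^1}<1$. In that case, for $C=\H$, Young's inequality gives
$$
F(x(T))+(1-\Vert k\Vert_{L^1})\int_0^T\Vert\nabla F(x)\Vert^2dt\leq F(x_0)
$$
for every potential. The oscillations are therefore created by the projection.

\section{Concluding remarks}

Projection onto a convex set preserves the well-posedness of a gradient flow with memory, but it may destroy convergence to equilibrium. For nonnegative integrable kernels, convergence holds for all convex sets and all smooth potentials exactly when the kernel has a convex resolvent. The reason is the functional $R_h$ in \eqref{storage}, which measures the energy stored in past reactions and whose sign comes from the convexity of $C$.

Some questions are left open. The potential in Theorem \ref{oscillation} is not convex, and we do not know the exact class of kernels for which the conclusion of Theorem \ref{convex} holds. For nonintegrable kernels, assertions (a)--(c) of Theorem \ref{main} remain equivalent, but they no longer imply (d): the choice $c=0$, $k\equiv1$, $C=\R$ and $F(x)=x^2/2$ gives the harmonic oscillator. Kernels that change sign, kernels of nonconvolution type and moving sets are not treated here.

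\end{document}
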